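# A conditional complexity threshold for nonlinear ill-posed problems, attained by regularized Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equations $F(x)=y$ in $\ell^2$ where, on a ball, $F$ has a Lipschitz continuous $k$-th derivative and satisfies $\|T(x-z)\|\le\|F(x)-F(z)\|\le M\|T^\nu(x-z)\|$, with $T=\operatorname{diag}(j^{-a})$ and rational $a>0$, $\nu\in[0,1]$. The data then determine the solution at the usual Hölder rate for every source index $\mu>0$. Let $\mu_*=\frac12(1-\nu+\nu/k)$. For $\mu>\mu_*$, a multi-start Gauß-Newton method with a Lepskij rule attains this rate without knowing $\mu$, in polynomial time if $F$ can be evaluated in polynomial time. If injective worst-case one-way functions exist, for instance if factoring is hard, there is such an operator for which no randomized polynomial-time algorithm attains any Hölder rate for any $\mu<\mu_*$. Under the same hypothesis, specially designed sources and detectors make the identification of $c$ in $-u''+cu=f$ Hölder stable on a Sobolev ball and yet intractable.

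AMS classification scheme numbers: 65J20, 65J15, 68Q17

## 1. Introduction

A nonlinear inverse problem asks for the solution $x^\dagger$ of an equation between Hilbert spaces, given noisy data $y^\delta$:

$$F(x^\dagger)=y,\qquad \|y^\delta-y\|\le\delta. \tag{1}$$

A standard tool is the iteratively regularized Gauß-Newton method of Bakushinskii [3]. From a guess $x_0$, and with $\alpha_n=q^n$ for a fixed $q\in(0,1)$, it computes

$$x_{n+1}=\operatorname*{argmin}_x\ \|F(x_n)+F'[x_n](x-x_n)-y^\delta\|^2+\alpha_n\|x-x_0\|^2. \tag{2}$$

Under a source condition

$$x_0-x^\dagger=(F'[x^\dagger]^*F'[x^\dagger])^\mu w,\qquad\|w\|\le\varrho, \tag{3}$$

the aim is an error of order $\varrho^{1/(2\mu+1)}\delta^{2\mu/(2\mu+1)}$.

The theory splits at $\mu=\frac12$. Following Blaschke, Neubauer & Scherzer [6], Bauer & Hohage [5] obtained this order for small $\varrho$ and unknown $\mu$, using a stopping rule based on Lepskij's principle [14]. For $\mu\ge\frac12$ they need only a Lipschitz continuous derivative. For $\mu<\frac12$ they need a factorization condition on $F'$, which is often out of reach in applications. Similar restrictions appear in the Hilbert scale results of Neubauer [15] and Jin & Tautenhahn [13]. They also appear in the work of de Hoop, Qiu & Scherzer [7], who require Hölder stability with exponent above $\frac12$.

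Tikhonov regularization has no such barrier: stability estimates give it optimal rates at low smoothness as well (Egger & Hofmann [8], Hofmann & Mathé [11]). These results, however, concern global minimizers of nonconvex functionals. This leaves a basic question. If a smooth problem is stable enough to be solved at the optimal rate, can it be solved efficiently at that rate?

Polynomial-time methods are known for particular elliptic problems (Nickl & Wang [16], Wang [19]). On the negative side, Bandeira, Maillard, Nickl & Wang [4] proved exponential lower bounds for local Markov chain methods and asked whether nonlocal methods can overcome such barriers. In finite dimensions there are lower bounds for black-box algorithms, see e.g. [18], and Fickus et al. [9] proved NP-hardness for phase retrieval problems that are only almost injective. We know of no published result that locates the smoothness at which stable ill-posed problems become solvable in polynomial time.

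We locate it for the class of operators in Assumption 2.1, subject to the existence of injective one-way functions. The threshold is exactly where the convergence guarantee for (2) ends. Two consequences stand out.

- If only stability is assumed, the threshold is $\frac12$, even for quadratic operators.
- If the stability estimate is matched by an upper bound in the same norm, $k$ Lipschitz derivatives lower the threshold to $\frac1{2k}$. No factorization or tangential cone condition is needed.

Section 2 fixes the setting and states the main theorem. Section 3 analyzes Newton's method above the threshold, and section 4 proves intractability below it. Section 5 carries the lower bound over to a parameter identification problem with designed measurements.

## 2. The threshold

Both spaces are real $\ell^2$. Let $T=\operatorname{diag}(j^{-a})_{j\ge1}$ with rational $a>0$, let $P_J$ project onto the first $J$ coordinates, and put

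$$S_{\mu,\varrho}=\{T^{2\mu}w:\|w\|\le\varrho\},\qquad \mu>0,\quad 0<\varrho\le1.$$

**Assumption 2.1** *Let $\nu\in[0,1]$ be rational and $k\in\mathbb N$. The map $F$ is $k$ times Fréchet differentiable on the open ball of radius $4$ about $0$. There are integers $M,L\ge1$ such that, for all $x,z$ in this ball,*

$$\|T(x-z)\|\le\|F(x)-F(z)\|\le M\|T^\nu(x-z)\|, \tag{4}$$

$$\|F^{(k)}[x]-F^{(k)}[z]\|\le L\|x-z\|. \tag{5}$$

We write

$$\theta=\nu\Big(1-\frac1k\Big),\qquad \mu_*=\frac{1-\theta}2\in\Big(0,\frac12\Big].$$

For $\nu=0$ the upper bound in (4) is plain Lipschitz continuity. For $\nu=1$, (4) is a uniform version of the two-sided condition of [11]. Differentiating (4) gives

$$\|Th\|\le\|F'[x]h\|\le M\|T^\nu h\|. \tag{6}$$

By Heinz's inequality, every $x^\dagger\in S_{\mu,\varrho}$ with $\mu\le\frac12$ therefore satisfies (3) with $x_0=0$.

Let $x^\dagger\in S_{\mu,\varrho}$ with any $\mu>0$. By (4) and interpolation, every $x\in S_{\mu,\varrho}$ with $\|F(x)-y^\delta\|\le\delta$ satisfies

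$$\|x-x^\dagger\|\le2\varrho^{\frac1{2\mu+1}}\delta^{\frac{2\mu}{2\mu+1}}. \tag{7}$$

The example $F=T$ shows that this order is optimal for the class. Thus the data always contain enough information, and only the cost of extracting it is in question.

Algorithms read and write finitely supported rational vectors, given as lists of their initial coordinates. We take $q$ rational.

**Definition 2.1** *$F$ is* efficiently computable *if $F(x)$ can be computed with error at most $1/m$ in time polynomial in $m$ and the length of $x$.*

*Problem (1) is* tractable on $S$ *if there are $C,\gamma,\delta_0>0$ and a randomized algorithm with the following property. On input $\delta=1/m\le\delta_0$ and $y^\delta$, it runs in time polynomial in $m$ and the length of $y^\delta$. Whenever (1) holds with $x^\dagger\in S$, its output satisfies $\|\hat x-x^\dagger\|\le C\delta^\gamma$ with probability at least $2/3$.*

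The algorithm may be tailored to $F$ and $S$, and $\gamma$ may be arbitrarily small.

**Assumption 2.2** *There are injective maps $\Psi_n:\{0,1\}^n\to\{0,1\}^{n'}$, $n'=n'(n)$, computable in time polynomial in $n$, such that no randomized polynomial-time algorithm recovers every $s$ from $(n,\Psi_n(s))$ with probability at least $2/3$.*

This is the randomized form of the worst-case one-way hypothesis of [10]. It holds if products of two primes cannot be factored in randomized polynomial time. Indeed, split $s$ into two integers $s_1,s_2$. Output $(0,s_1s_2)$ if $s_1\le s_2$ and both are prime, which can be tested by [1], and output $(1,s)$ otherwise.

Some hypothesis of this kind is unavoidable. If P = NP and $F$ is efficiently computable, a truncated and rounded element of $S_{\mu,\varrho}$ with residual $O(\delta)$ can be found in polynomial time for all rational $\mu,\varrho$.

**Theorem 2.1** *Fix $a$, $\nu$ and $k$.*

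*(i) For every efficiently computable $F$ satisfying Assumption 2.1, problem (1) is tractable on $S_{\mu,\varrho}$ if $\mu>\mu_*$, and also if $\mu=\mu_*$ and $\varrho$ is sufficiently small. One deterministic algorithm, independent of $\mu$ and $\varrho$, attains the order (7) as $\delta\to0$.*

*(ii) Under Assumption 2.2 there is an efficiently computable $F$ satisfying Assumption 2.1 for which (1) is not tractable on any $S_{\mu,\varrho}$ with $\mu<\mu_*$. The lower bound in (4) holds on all of $\ell^2$. For $\nu=0$, $F$ can be chosen to be a polynomial of degree two.*

For part (i) we use the following result of Bauer & Hohage [5, Theorem 2.1].

**Lemma 2.2 (Lepskij rule)** *Let $\mathcal E$ be increasing, and suppose that for some $N\le N_{\max}$ we have $\|x_n-x^\dagger\|\le\mathcal E(n)\delta$ whenever $N\le n\le N_{\max}$. Let $n_*$ be the least $n$ such that $\|x_n-x_m\|\le2\mathcal E(m)\delta$ for all $n<m\le N_{\max}$. Then $\|x_{n_*}-x^\dagger\|\le3\mathcal E(N)\delta$.*

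## 3. Hölder source conditions with $\mu\ge\mu_*$

We first show that smoothness and the upper bound in (4) imply a degree of nonlinearity in the sense of Hofmann & Scherzer [12]. The proof is the classical Landau–Kolmogorov argument, applied along lines.

**Lemma 3.1** *Let Assumption 2.1 hold and put $K=k(M+L)$. If $\|x\|<3$ and $\|x+h\|<3$, then*

$$\|F(x+h)-F(x)-F'[x]h\|\le K\|Th\|^\theta\|h\|^{2-\theta}.$$

**Proof.** For $k=1$ this follows from (5). Let $k\ge2$, $h\ne0$ and $\|v\|<3$, and set

$$g(t)=F'\big[v+th/\|h\|\big]h,\qquad r=\big(\|T^\nu h\|/\|h\|\big)^{1/k}\le1.$$

On $[-1,1]$ we have $\|g\|\le M\|T^\nu h\|$ by (6), and $g^{(k-1)}$ has Lipschitz constant $L\|h\|$ by (5). Hence the Taylor polynomial of $g$ at $0$ of degree $k-1$ is bounded on $[-r,r]$ by

$$M\|T^\nu h\|+L\|h\|r^k=(M+L)\|T^\nu h\|.$$

Bernstein's inequality for polynomials gives $\|g'(0)\|\le K\|T^\nu h\|/r$. Together with $\|T^\nu h\|\le\|Th\|^\nu\|h\|^{1-\nu}$ this yields

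$$\|F''[v](h,h)\|=\|h\|\,\|g'(0)\|\le K\|Th\|^\theta\|h\|^{2-\theta}.$$

Taylor's formula completes the proof. ∎

Define

$$c_*=\frac{q^2}{16K},\qquad N_{\max}=\min\{n\ge0:c_*\alpha_n^{\mu_*+1/2}\le\delta\},\qquad C_0=\frac{28}q+M.$$

To allow for rounding, we let each $x_{n+1}$ be any vector within distance $\delta$ of the exact minimizer $\tilde x_{n+1}$ in (2).

**Theorem 3.2** *Let Assumption 2.1 and (1) hold, and let $\|x_0\|,\|x^\dagger\|\le1$. Suppose that $x_0-x^\dagger\in S_{\mu,\varrho}$ with $\mu_*\le\mu\le\frac12$ and $0<\delta<\varrho\le c_*$. Then $\|x_n\|\le2$ for $n\le N_{\max}$, and*

$$\|F(x_{N_{\max}})-F(x^\dagger)\|\le C_0\delta. \tag{8}$$

*The Lepskij rule with $\mathcal E(n)=8/(q\sqrt{\alpha_n})$ gives*

$$\|x_{n_*}-x^\dagger\|\le24\,q^{-3/2}\varrho^{\frac1{2\mu+1}}\delta^{\frac{2\mu}{2\mu+1}}. \tag{9}$$

**Proof.** *Preliminaries.* Put $e_n=x_n-x^\dagger$ and

$$|h|_n^2=\|h\|^2+\alpha_n^{-1}\|Th\|^2,\qquad b_n=\varrho\alpha_n^\mu+3\delta\alpha_n^{-1/2}.$$

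For $n<N_{\max}$ we have $b_n\le4c_*\alpha_n^{\mu_*}$. Lemma 3.1 bounds the Taylor remainder by $K\alpha_n^{1/2-\mu_*}|h|_n^2$. Hence, for $n<N_{\max}$ and $\|x\|,\|x+h\|\le2$,

$$|h|_n\le2tb_n/q\quad\Longrightarrow\quad\|F(x+h)-F(x)-F'[x]h\|\le t^2\sqrt{\alpha_n}\,b_n. \tag{10}$$

*Step 1.* We show by induction that

$$\|x_n\|\le2,\qquad|e_n|_n\le2b_n/q\qquad(0\le n\le N_{\max}). \tag{11}$$

For $n=0$ this holds because $|e_0|_0\le\sqrt2\varrho$. Assume it for some $n<N_{\max}$. Write

$$A=F'[x_n],\qquad B=A^*A+\alpha_nI,\qquad r_n=F(x^\dagger)-F(x_n)+Ae_n.$$

By (10), $\|r_n\|\le\sqrt{\alpha_n}\,b_n$. The normal equation of (2) gives

$$\tilde x_{n+1}-x^\dagger=B^{-1}\big(\alpha_ne_0+A^*(y^\delta-y+r_n)\big).$$

By (6), $B\ge T^2+\alpha_nI$, so

$$\|B^{-1/2}e_0\|\le\|(T^2+\alpha_nI)^{-1/2}e_0\|\le\varrho\alpha_n^{\mu-1/2}.$$

Since $\|B^{-1/2}A^*\|\le1$, we obtain

$$\|B^{1/2}(\tilde x_{n+1}-x^\dagger)\|\le\varrho\alpha_n^{\mu+1/2}+\delta+\sqrt{\alpha_n}\,b_n. \tag{12}$$

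Now $\sqrt{\alpha_n}\,|h|_n\le\|B^{1/2}h\|$ for all $h$, and $\sqrt{\alpha_n}\,|x_{n+1}-\tilde x_{n+1}|_n\le\sqrt2\delta$. Therefore

$$|e_{n+1}|_n\le2b_n\le8c_*\le1.$$

This gives $\|x_{n+1}\|\le2$. The second part of (11) follows from $|h|_{n+1}\le q^{-1/2}|h|_n$ and $b_n\le q^{-1/2}b_{n+1}$.

*Step 2.* Since $\delta<c_*$, we may take $n=N_{\max}-1\ge0$ in Step 1. We have

$$F(x_{n+1})-F(x^\dagger)=Ae_{n+1}+\big[F(x_{n+1})-F(x_n)-A(x_{n+1}-x_n)\big]-r_n.$$

By (12) and (6), $\|Ae_{n+1}\|\le2\sqrt{\alpha_n}\,b_n+M\delta$. By (10) with $t=2$, the bracket has norm at most $4\sqrt{\alpha_n}\,b_n$. The total is at most $7\sqrt{\alpha_n}\,b_n+M\delta$. Finally,

$$\sqrt{\alpha_n}\,b_n\le c_*\alpha_n^{\mu_*+1/2}+3\delta\le4\delta/q,$$

which proves (8).

*Step 3.* Let $N$ be the least $n$ with $\varrho\alpha_n^{\mu+1/2}\le\delta$. Then $1\le N\le N_{\max}$, and (11) gives $\|e_n\|\le\mathcal E(n)\delta$ for $N\le n\le N_{\max}$. By minimality, $\sqrt{\alpha_N}>\sqrt q\,(\delta/\varrho)^{1/(2\mu+1)}$. Lemma 2.2 now yields (9). ∎

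The residual bound (8) allows us to remove both the good initial guess and the restriction $\mu\le\frac12$. Enumerate the finitely supported rational vectors of the closed unit ball as $z_1=0,z_2,\dots$, in order of description length, and proceed as follows.

1. For $i\le\lceil\ln(1/\delta)\rceil$, perform $N_{\max}$ steps of (2) with $x_0=z_i$. Discard any run that leaves the closed ball of radius $2$.
2. Among the remaining final iterates, choose $\bar x$ whose residual $\|F(\bar x)-y^\delta\|$ is within $\delta$ of the smallest. If no run remains, put $\bar x=0$.
3. Apply the Lepskij rule to the vectors $P_{2^n}\bar x$, $0\le n\le\lceil a^{-1}\log_2(1/\delta)\rceil$, with $\mathcal E(n)=(C_0+4)2^{an}$. Call the selected vector $\hat x$.

**Theorem 3.3** *Let Assumption 2.1 hold. Suppose that $\mu>\mu_*$, or that $\mu=\mu_*$ and $\varrho\le c_*$. There is $\delta_0>0$ such that (1), $x^\dagger\in S_{\mu,\varrho}$ and $\delta\le\delta_0$ imply*

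$$\|\hat x-x^\dagger\|\le3\cdot2^a(C_0+4)\,\varrho^{\frac1{2\mu+1}}\delta^{\frac{2\mu}{2\mu+1}}.$$

*The method uses $O(\ln^2(1/\delta))$ Newton steps. If $F$ is efficiently computable, a discretized version attains the same order in polynomial time.*

**Proof.** *Step 1: one start is good.* Let $\mu>\mu_*$ and choose $J$ with $J^{-2a(\mu-\mu_*)}\le c_*/2$. Round the coordinates of $P_Jx^\dagger$ towards zero on a fixed rational grid of mesh at most $\frac12c_*J^{-2a\mu_*-1/2}$. The result is some $z_i$ with $z_i-x^\dagger\in S_{\mu_*,c_*}$, and only finitely many indices $i$ occur as $x^\dagger$ varies. If $\mu=\mu_*$, take $z_1$.

For small $\delta$ this start is among those used. Theorem 3.2, with $(\mu_*,c_*)$ in place of $(\mu,\varrho)$, shows that its run survives and satisfies (8). Thus $\|F(\bar x)-y^\delta\|\le(C_0+2)\delta$, and (4) gives

$$\|T(\bar x-x^\dagger)\|\le(C_0+3)\delta.$$

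*Step 2: truncation.* It follows that

$$\|P_{2^n}\bar x-x^\dagger\|\le(C_0+3)2^{an}\delta+\varrho\,2^{-2a\mu n}.$$

Let $\delta<\varrho$, and let $N$ be the least $n$ with $\varrho2^{-(2\mu+1)an}\le\delta$. Then $N\ge1$ lies in the range searched, and the error is at most $\mathcal E(n)\delta$ for $n\ge N$. Moreover $2^{aN}\le2^a(\varrho/\delta)^{1/(2\mu+1)}$. Lemma 2.2 gives the bound.

*Step 3: running time.* Choose $J$, polynomial in $1/\delta$, such that $MJ^{-2a\mu_*}\le\delta$ and all starts lie in the range of $P_J$. Then

$$P_Jx^\dagger\in S_{\mu,\varrho},\qquad\|x^\dagger-P_Jx^\dagger\|\le\delta,\qquad\|F(P_Jx^\dagger)-y^\delta\|\le2\delta.$$

All preceding arguments apply to the restriction of $F$ to this range, with solution $P_Jx^\dagger$ and noise level $2\delta$.

Each Newton step is now a $J\times J$ linear system with spectrum in $[\delta^2,M^2+1]$. An error $\varepsilon$ in $F(x_n)$ and $F'[x_n]$ changes its solution by $O(\varepsilon\delta^{-4})$. By Lemma 3.1, difference quotients provide $F'[x_n]$ to any inverse polynomial accuracy in polynomial time. Each step can thus be computed and rounded within the permitted tolerance in polynomial time. The same is true of the selections in items 2 and 3. ∎

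This proves Theorem 2.1(i).

## 4. Weak source conditions

For $\mu<\mu_*$ we place the maps $\Psi_n$ in high-frequency blocks of $F$. The difficulty is that (4) must hold for all real vectors, while the data of certain special vectors must reveal nothing beyond $\Psi_n(s)$.

We begin with a quadratic map. Its variables are the local indicator variables familiar from the Sherali–Adams relaxation [17]. The symbol $\odot$ denotes the componentwise product, and $\mathbf 1$ is the vector of ones.

**Lemma 4.1** *In time polynomial in $n$ one can compute a matrix $A$ with $D$ columns and entries in $\{0,\pm1\}$ such that $G(z)=Az\odot(Az-\mathbf1)$ satisfies*

$$\|z-z'\|_\infty\le71\,\|G(z)-G(z')\|_\infty\qquad\text{for all }z,z'\in\mathbb R^D. \tag{13}$$

*For each $s\in\{0,1\}^n$ there is $z(s)\in\{0,1\}^D$, containing $s$ in fixed positions, such that $G(z(s))$ is computable from $\Psi_n(s)$ in polynomial time.*

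**Proof.** *Preliminaries.* Construct in polynomial time a Boolean circuit for $\Psi_n$ whose gates have at most two inputs [2, Chapter 6]. Let $V$ be its set of wires. Call an element of $\{0,1\}^V$ *valid* if it respects all gates. Since $\Psi_n$ is injective, two distinct valid assignments differ at an output wire.

Introduce a variable $z_{I,\omega}$ for every $I\subset V$ with $1\le|I|\le4$ and every $\omega\in\{0,1\}^I$. Let $\mathcal L$ consist of the following linear forms:

- (a) $z_{\{i\},0}+z_{\{i\},1}$, for $i\in V$;
- (b) $z_{I,\beta}-\sum_{\omega|_I=\beta}z_{J,\omega}$, for $I\subsetneq J$;
- (c) $z_{J,\omega}$, if $\omega$ violates a gate all of whose wires lie in $J$;
- (d) $z_{\{o\},1}$, for output wires $o$.

The rows of $A$ are the forms $\pm\ell$ with $\ell\in\mathcal L$, all forms $z_{I,\omega}$, and all forms $z_{I,\omega}+z_{I,\omega'}$ with $\omega\ne\omega'$.

Let $z(s)_{I,\omega}=1$ if $\omega$ is the restriction of the valid assignment with input $s$, and let it be $0$ otherwise. At $z(s)$ the forms (a)–(d) equal $1$, $0$, $0$ and the bits of $\Psi_n(s)$, respectively. The remaining rows take values in $\{0,1\}$, so their components of $G$ vanish. This proves the last assertion.

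With $h=z-z'$ and $u=(z+z')/2$ we have

$$G(z)-G(z')=(2Au-\mathbf1)\odot Ah.$$

For fixed $u$ this is linear in $h$. It therefore suffices to assume that all its components have modulus at most $1$, and to deduce $\|h\|_\infty\le71$.

*Step 1: local structure.* The components belonging to $\ell$ and $-\ell$ differ by $2\ell(h)$. Hence

$$|\ell(h)|\le1\qquad(\ell\in\mathcal L). \tag{14}$$

Call an entry of $h$ *large* if its modulus is at least $3$. If $h_{I,\omega}$ is large, then $|2u_{I,\omega}-1|\le\frac13$. Two large entries of equal sign with the same $I$ would give

$$\big|(2u_{I,\omega}+2u_{I,\omega'}-1)(h_{I,\omega}+h_{I,\omega'})\big|\ge\tfrac13\cdot6>1.$$

So each $I$ carries at most one large positive entry and at most one large negative entry.

The sum in (b) has at most eight terms. If $I\subset J$ and $h_{J,\omega}$ is the only large entry on $J$ whose index restricts to $\omega|_I$, then (14) gives

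$$|h_{I,\omega|_I}-h_{J,\omega}|\le1+7\cdot3=22. \tag{15}$$

*Step 2: $|h_{\{i\},1}|<48$ for all $i$.* Otherwise, after replacing $h$ by $-h$ if necessary, $h_{\{i\},1}\ge48$. By (a), $h_{\{i\},0}\le-47$.

Let $J\ni i$. By (b), the entries $h_{J,\omega}$ with $\omega_i=1$ sum to at least $47$, and those with $\omega_i=0$ sum to at most $-46$. By Step 1, $J$ carries exactly two large entries. Their indices $\beta^J,\gamma^J$ satisfy

$$\beta^J_i=1,\quad h_{J,\beta^J}\ge26,\qquad\gamma^J_i=0,\quad h_{J,\gamma^J}\le-25.$$

For $i\in I\subset J$, (15) shows that $\beta^J|_I=\beta^I$ and $\gamma^J|_I=\gamma^I$. Hence these indices are restrictions of the global assignments defined by $\beta_j=\beta_j^{\{i,j\}}$ and $\gamma_j=\gamma_j^{\{i,j\}}$.

The wires of any gate, together with $i$, form a set of at most four elements. So (c) and (14) show that $\beta$ and $\gamma$ are valid. They differ at $i$, and therefore at some output wire $o$. Applying (15) with $J=\{i,o\}$ and $I=\{o\}$ gives $|h_{\{o\},1}|\ge3$. This contradicts (d) and (14).

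*Step 3: all entries.* By Step 2 and (a), all entries on singletons have modulus below $49$. Let $h_{J,\omega}$ be large. There is at most one other large entry $h_{J,\omega'}$. Choose $i\in J$ with $\omega_i\ne\omega'_i$, or any $i\in J$ if there is no such entry. Then (15) with $I=\{i\}$ gives $|h_{J,\omega}|\le49+22=71$. ∎

The constant in (13) deteriorates polynomially in Euclidean norms. This is harmless for $\nu<1$. For $\nu=1$ we need constants independent of the dimension, and we obtain them from a Reed–Solomon code. The next lemma covers both cases.

**Lemma 4.2** *There are $C_k\ge1$ and $b\in\mathbb N$ such that the following holds with $\Lambda=\Lambda_n=(n+1)^b$. For every $n$ and every $\lambda\in(0,\Lambda^{-4}]\cup\{1\}$ there is a $C^{k+1}$ map $H=H_{n,\lambda}$ from a Euclidean space of dimension at most $\Lambda$ to one of dimension at most $3\Lambda$, with $H(0)=0$ and*

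$$\|H(w)-H(w')\|\ge\lambda\|w-w'\|,\qquad\sup_w\|H^{(j)}[w]\|\le C_k\quad(1\le j\le k+1). \tag{16}$$

*For every $s\in\{0,1\}^n$ there is a vector $w(s)$ such that*

- *$\|w(s)\|\le\lambda\Lambda^4$;*
- *$H(w(s))$ can be computed from $\Psi_n(s)$;*
- *$s$ can be computed from any vector within distance $\lambda/4$ of $w(s)$.*

*Given $\lambda$ to sufficient precision, these computations and the evaluation of $H$ can be carried out to accuracy $1/m$ in time polynomial in $n$, $m$, $1/\lambda$ and the input length.*

**Proof.** *Preliminaries.* Choose $b$ so large that $\Lambda$ dominates both dimensions of $A$, as well as $71\sqrt D$ and $16n'^2$. Then $\|A\|\le\Lambda$.

Fix a $C^{k+1}$ cutoff $\chi(w)\in[0,1]$ that is a piecewise polynomial in $\|w\|^2$ with rational coefficients, vanishes for $\|w\|\le1$, and equals $1$ for $\|w\|\ge2$. Its derivative bounds do not depend on the dimension.

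*Step 1: $\lambda\le\Lambda^{-4}$.* Put $\eta=\lambda\Lambda^2\le1$, $\hat A=A/\Lambda$ and

$$Q(w)=\eta^2G\Big(\frac w{\eta\Lambda}\Big)=\hat Aw\odot\hat Aw-\eta\hat Aw. \tag{17}$$

By (13),

$$\|Q(w)-Q(w')\|\ge\frac{\eta}{71\sqrt D\,\Lambda}\|w-w'\|\ge\lambda\|w-w'\|.$$

Define

$$H(w)=\big((1-\chi(w/4))\,Q(w),\ \chi(w)\,w\big).$$

The derivative bounds follow from $\|\hat A\|\le1$, $\eta\le1$ and $\|v\odot v'\|\le\|v\|\|v'\|$.

For the lower bound there are three cases. If both $\|w\|,\|w'\|\le4$, use the first component. If both norms are at least $2$, use the second. Otherwise we may assume $\|w\|>4$ and $\|w'\|<2$. The second components then differ by at least

$$\|w\|-\|w'\|\ge\tfrac13\|w-w'\|\ge\lambda\|w-w'\|.$$

Set $w(s)=\lambda\Lambda^3z(s)$. Then $\|w(s)\|\le\lambda\Lambda^4\le1$ and $H(w(s))=(\eta^2G(z(s)),0)$. Rounding recovers $z(s)$, and hence $s$.

*Step 2: $\lambda=1$.* Choose a prime $\tau\in[2n',4n']$. View a bit string $s$ of length $n$ or $n'$ as a polynomial over $\mathbb F_\tau$ of degree less than $n'$; note that $n\le n'$. Let $\zeta(s)\in\mathbb R^{\tau\times\tau}$ be $\tau^{-1/2}$ times the indicator of its graph. These are unit vectors, and $0\le\langle\zeta(s),\zeta(s')\rangle\le\frac12$ for distinct strings of equal length.

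Suppose that $\|w-\zeta(s)\|\le\frac14$. Guess the value of the polynomial at each point by taking a largest entry in the corresponding row of $w$. A wrong guess contributes at least $1/(2\tau)$ to $\|w-\zeta(s)\|^2$. So there are at most $\tau/8<(\tau-n')/2$ wrong guesses, and the Berlekamp–Welch algorithm [2, Chapter 19] recovers $s$ in polynomial time.

The balls of radius $\frac14$ about the vectors $\zeta(s)$, $s\in\{0,1\}^n$, are disjoint. On the ball about $\zeta(s)$ put

$$t=1-\chi\big(8(w-\zeta(s))\big),\qquad H(w)=3\big(w-t\zeta(s),\ t\zeta(\Psi_n(s)),\ t\big).$$

Outside these balls use the same formula with $t=0$ and arbitrary $s$. The derivative bounds follow from those of $\chi$, and the decoder makes $H$ computable in polynomial time.

Let $w,w'$ have parameters $(s,t)$ and $(s',t')$, and put $\Delta=\frac13\|H(w)-H(w')\|$. If $s=s'$, the first and third components give $\|w-w'\|\le2\Delta$. If $s\ne s'$, then $\Psi_n(s)\ne\Psi_n(s')$, and the second component gives

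$$\Delta^2\ge t^2+t'^2-tt'\ge\tfrac14(t+t')^2.$$

Hence $\|w-w'\|\le\Delta+t+t'\le3\Delta$, which proves (16). Finally, $w(s)=\zeta(s)$ satisfies $H(w(s))=3(0,\zeta(\Psi_n(s)),1)$. ∎

**Proof of Theorem 2.1(ii).** *Step 1: the operator.* For $l\ge0$ put

$$\sigma_l=2^{-al},\qquad\lambda_l=\sigma_l^{1-\nu},\qquad r_l=\sigma_l^{\nu/k}.$$

The threshold enters through the identity

$$r_l\lambda_l=\sigma_l^{2\mu_*}. \tag{18}$$

Call $(l,n)$ *admissible* if $n\Lambda_n\le2^{l-1}$ and, in case $\nu<1$, also $\lambda_l\le\Lambda_n^{-4}$. For fixed $l$ the admissible $n$ form an initial segment of $\mathbb N$. We can therefore assign consecutive disjoint groups of coordinates, lying in the first half of the range $2^l\le j<2^{l+1}$, to the maps $H_{n,\lambda_l}$. On the group of $(l,n)$, let $F$ act by

$$F_{l,n}(x)=\sigma_l^\nu r_l\,H_{n,\lambda_l}(x/r_l).$$

On each remaining coordinate of this range, let $F$ act by multiplication with $\sigma_l$. List the outputs in order of increasing $l$.

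*Step 2: Assumption 2.1.* By (16), $F_{l,n}$ has lower Lipschitz constant at least $\sigma_l^\nu\lambda_l=\sigma_l$ and upper Lipschitz constant at most $C_k\sigma_l^\nu$. In range $l$ we have $2^{-a}\sigma_l<j^{-a}\le\sigma_l$. Summing squares gives (4) on all of $\ell^2$, with any $M\ge2^aC_k$.

For $1\le j\le k+1$,

$$\|F_{l,n}^{(j)}\|\le C_k\sigma_l^\nu r_l^{1-j}\le C_k.$$

The norm of an orthogonal direct sum of multilinear maps is at most the supremum of their norms. Taylor's formula in each block therefore shows that $F$ is $k$ times Fréchet differentiable and satisfies (5) with any $L\ge C_k$.

A vector supported in the first $J$ coordinates involves only the ranges with $2^l\le J$. All other outputs vanish. So $F$ is efficiently computable by Lemma 4.2.

For $\nu=0$, use the map $Q$ of (17) in place of $H$. The lower bound and the properties of $w(s)$ are unchanged. The resulting operator has the form

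$$F_i(x)=\langle g_i,x\rangle\big(\varepsilon_i\langle g_i,x\rangle+\eta_i\big),\qquad\varepsilon_i\in\{0,1\},\quad|\eta_i|\le1, \tag{19}$$

where the $g_i$ are the finitely supported rows of a matrix of norm at most $1$. Thus $\|F'[x]\|\le2\|x\|+1$ and $F''$ is constant, so Assumption 2.1 holds for every $k$.

*Step 3: the reduction.* Suppose that (1) is tractable on $S_{\mu,\varrho}$ with $\mu<\mu_*$. We are given $n$ and $\Psi_n(s)$. Put $l=\kappa\lceil\log_2(n+1)\rceil$ with a large fixed integer $\kappa$. Then $(l,n)$ is admissible for all $n$.

Let $x^\dagger$ equal $r_lw(s)$ on the group of $(l,n)$ and vanish elsewhere. By (18),

$$\|T^{-2\mu}x^\dagger\|\le2^a\sigma_l^{2(\mu_*-\mu)}\Lambda_n^4\le2^a(n+1)^{4b-2a\kappa(\mu_*-\mu)}.$$

For sufficiently large $\kappa$ this is at most $\varrho$ for all $n$, so $x^\dagger\in S_{\mu,\varrho}$.

The only nonzero block of $F(x^\dagger)$ is $\sigma_l^\nu r_lH(w(s))$, and we can compute it from $\Psi_n(s)$. Since $2^l$ is polynomial in $n$, we can choose $\delta=1/m\le\delta_0$ with $m$ polynomial in $n$ and

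$$C\delta^\gamma\le r_l\lambda_l/8.$$

Compute a rational $y^\delta$ within $\delta$ of $F(x^\dagger)$ and run the assumed algorithm. With probability at least $2/3$, the relevant block of $\hat x/r_l$ lies within $\lambda_l/8$ of $w(s)$. A rational approximation of this block then yields $s$ by Lemma 4.2. The whole procedure takes time polynomial in $n$, which contradicts Assumption 2.2. ∎

For $\nu=1$, the vectors $x^\dagger$ of Step 3 accumulate at $0$, and $F(x^\dagger)-F(0)$ is orthogonal to the range of $F'[0]$. So this operator satisfies no tangential cone condition in any ball about $0$. Theorem 3.2 nevertheless applies to it for $\frac1{2k}\le\mu\le\frac12$.

## 5. A parameter identification problem

We turn to the differential equation of the first example in [5], here with Neumann data:

$$-u''+cu=f\ \text{ on }(0,2),\qquad-u'(0)=\beta_0,\quad u'(2)=\beta_2. \tag{20}$$

An *experiment* prescribes $(f,\beta_0,\beta_2)$ and records one number $\int_0^2gu\,dt+g_0u(0)$, with known $g\in L^2$ and $g_0\in\mathbb R$. The coefficient lies in

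$$U_{p,\varrho}=\big\{c:\ \tfrac12\le c\le\tfrac32,\ \|c-1\|_{H^p(0,2)}\le\varrho\big\}.$$

Tractability is defined as before, except that the output is a step function with rational breakpoints and values, and the error is measured in $L^2$.

**Theorem 5.1** *Let Assumption 2.2 hold and let $p\in\mathbb N$. There is an explicit data map $c\mapsto\mathcal F(c)\in\ell^2$, each component of which is the result of one experiment or the difference of two, such that*

$$\|c-\tilde c\|_{L^2}\le C\,\|\mathcal F(c)-\mathcal F(\tilde c)\|^{\frac p{2p+5}}\qquad(c,\tilde c\in U_{p,1}), \tag{21}$$

*but the recovery of $c$ is not tractable on $U_{p,\varrho}$ for any $\varrho>0$.*

The exponent in (21) tends to $\frac12$ as $p\to\infty$.

**Proof.** *Preliminaries.* Let $F$ be the quadratic operator (19) with $a=p+3$, and put

$$\Phi_i(x,x')=\langle g_i,x\rangle\big(\varepsilon_i\langle g_i,x'\rangle+\eta_i\big).$$

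Direct expansion gives, for all $x,\tilde x,d$,

$$\Phi(x,x+d)-\Phi(\tilde x,\tilde x+d)=F(x+d/2)-F(\tilde x+d/2). \tag{22}$$

We identify $\ell^2$ with $L^2(0,1)$ through an orthonormal basis $(v_j)$ chosen as follows. For each $l$, the $v_j$ with $2^l\le j<2^{l+1}$ span the same space as the corresponding functions $\cos((j-1)\pi t)$. If $2^{l-1}\ge p+3$, we also require the first half of them to satisfy

$$v(0)=0,\qquad v^{(i)}(1)=0\quad(0\le i\le p+1). \tag{23}$$

After division by powers of $\pi$, these are at most $p+3$ linear equations with integer coefficients. Gram–Schmidt orthogonalization produces such a basis in time polynomial in $2^l$.

*Step 1: the experiments.* Let $\varphi,\psi$ solve $u''=cu$ with $\varphi(0)=\psi(2)=1$ and $\varphi'(0)=\psi'(2)=0$. Then $\varphi,\psi\ge1$, and their Wronskian is $W=\varphi'(2)=\int_0^2c\varphi\,dt\ge1$. Green's function of (20) is $\varphi(t)\psi(t')/W$ for $t\le t'$. On $(0,1)$ put

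$$x=\varphi-\cosh,\qquad x'=\psi(2-\cdot)-\cosh,$$

and define

$$\mathcal F(c)=\frac1W\big(1,\ x'-x,\ \Phi(x,x')\big),$$

with the components interleaved into one sequence.

The boundary inputs $\beta_2=1$ and $\beta_0=1$, each applied alone, produce the states $\varphi/W$ and $\psi/W$. They give $1/W$ as the result of one experiment, and $\langle x'-x,v_j\rangle/W$ as a difference of two.

For $\Phi_i$, take $f=0$ on $(0,1)$, $f=\varepsilon_ig_i(2-\cdot)$ on $(1,2)$, $\beta_0=0$ and $\beta_2=\eta_i-\varepsilon_i\langle g_i,\cosh\rangle$. On $(0,1)$ the state is then

$$u=\frac{\varepsilon_i\langle g_i,x'\rangle+\eta_i}W\,\varphi.$$

Hence $\int_0^1g_iu\,dt-\langle g_i,\cosh\rangle u(0)=\Phi_i(x,x')/W$.

*Step 2: stability.* On $U_{p,1}$, the quantities $W$, $\|\mathcal F(c)\|$, $\|\varphi\|_{H^{p+2}}$ and $\|\psi\|_{H^{p+2}}$ are uniformly bounded. Let $\Delta=\|\mathcal F(c)-\mathcal F(\tilde c)\|$, $d=x'-x$ and $\tilde d=\tilde x'-\tilde x$.

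The first component gives $|W-\tilde W|\le C\Delta$. Therefore $\|W\mathcal F(c)-\tilde W\mathcal F(\tilde c)\|\le C\Delta$, and so

$$\|d-\tilde d\|+\|\Phi(x,x+d)-\Phi(\tilde x,\tilde x+\tilde d)\|\le C\Delta.$$

Replacing $\tilde d$ by $d$ in the second term costs at most $\|\tilde x\|\|d-\tilde d\|$. Now (22) and the global lower bound in (4) give

$$\|T(x-\tilde x)\|\le C\Delta,\qquad\|T(x'-\tilde x')\|\le C\Delta.$$

Let $e=x-\tilde x=\varphi-\tilde\varphi$ and $N=2^l\ge2$. Then $\|P_{N-1}e\|\le CN^a\Delta$. Integration by parts in the cosine coefficients gives $\|e-P_{N-1}e\|\le\|e\|_{H^1}/N$. Sobolev interpolation and Young's inequality give

$$\|e\|_{H^1}\le\tfrac N2\|e\|+CN^{-p-1},\qquad\|e\|_{H^2}\le N^2\|e\|+CN^{-p}.$$

Combining these estimates, we obtain $\|e\|\le C(N^a\Delta+N^{-p-2})$ and then

$$\|e\|_{H^2}\le C\big(N^{p+5}\Delta+N^{-p}\big).$$

On $(0,1)$ we have $c-\tilde c=(e''-\tilde ce)/\varphi$. The same argument applies on $(1,2)$ with $x'$ in place of $x$. For $\Delta\le1$, optimizing over $N$ proves (21). For $\Delta>1$ it is trivial.

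*Step 3: intractability.* Take $l$ and $x^\dagger$ as in the reduction of section 4, with $\kappa$ large. Let $w=\sum_jx_j^\dagger v_j$. This function satisfies (23) and $w'(0)=0$, and

$$\|w\|\le\sigma_l\Lambda_n^4,\qquad\|w\|_{H^{p+2}}\le C2^{(p+2)l}\sigma_l\Lambda_n^4=C2^{-l}\Lambda_n^4.$$

Define

$$c=1+\frac{w''-w}{\cosh+w}\ \text{ on }(0,1),\qquad c(2-t)=c(t).$$

By (23), the derivatives of $c-1$ of orders $0,\dots,p-1$ vanish at $t=1$. Hence $c\in H^p(0,2)$, and

$$\|c-1\|_{H^p}+\|c-1\|_\infty\le C2^{-l}\Lambda_n^4.$$

So $c\in U_{p,\varrho}$ for large $\kappa$. For this coefficient $x=x'=w$ and $W=2\varphi(1)\varphi'(1)=\sinh2$. Thus

$$\mathcal F(c)=\frac{(1,\,0,\,F(x^\dagger))}{\sinh2},$$

which is computable from $\Psi_n(s)$.

Let $R$ be the inverse of $d^2/dt^2-1$ on $(0,1)$ with Neumann conditions. It is diagonal in the cosine basis and has norm $1$. Since $w=R[(c-1)(\cosh+w)]$, any approximation $\hat c$ satisfies

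$$\big\|R[(\hat c-1)\cosh]-w\big\|\le2\|\hat c-c\|_{L^2}+C2^{-l}\Lambda_n^8\,\sigma_l.$$

For large $\kappa$ the last term is at most $\sigma_l/16$. If the problem were tractable, the first term could also be made at most $\sigma_l/16$ in time polynomial in $n$, with probability at least $2/3$. Computing the relevant coefficients of $R[(\hat c-1)\cosh]$ would then give $w(s)$ to within $\sigma_l/4=\lambda_l/4$, and hence $s$. This contradicts Assumption 2.2. ∎

**Discussion.** The results and their limits are as follows.

- Under Assumption 2.1, regularized Newton steps and a Lepskij rule attain the optimal order for every $\mu>\mu_*$. The noise level $\delta_0$ below which the multi-start version is guaranteed to work may be very small.
- Under Assumption 2.2, no polynomial-time method lowers this threshold on the whole class. In particular, the restriction $\mu\ge\frac12$ of the Lipschitz theory persists for globally stable quadratic operators and arbitrarily small source elements.
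- The lower bounds concern worst-case solutions and specially constructed operators or experiments. They do not say that (20) is hard when the full state is observed.
- The endpoint $\mu=\mu_*$ with large $\varrho$ and exponentially ill-posed problems are not treated here.
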